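\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTh}{\widetilde{\Theta}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

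\title{Hamiltonian Monte Carlo for Gaussian sampling:\\ hot starts beat warm starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metropolis-adjusted Hamiltonian Monte Carlo (HMC) is usually analyzed from a warm start, which is regarded as its most favorable initialization. For a $d$-dimensional Gaussian with condition number $\kappa$, the best known bound is $\tO(\sqrt\kappa\,d^{1/4})$ gradient queries at constant total variation error. We show that the same leapfrog kernel needs only $\tO(\sqrt\kappa+d^{1/4})$ queries if it starts from a wide isotropic Gaussian and its step size decreases geometrically from one iteration to the next. For error $\eps$ the bound is $\tO(\sqrt\kappa+d^{1/4}/\sqrt\eps)$.

At constant error and for $\kappa\le d^2$, no choice of step sizes and integration times improves on this by more than logarithmic factors. The speedup depends on starting \emph{far} from the target: from a warm start, the product $\sqrt\kappa\,d^{1/4}$ is necessary in the worst case.
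\end{abstract}

\section{Introduction and main result}

Hamiltonian Monte Carlo (HMC) \cite{DKPR87,Nea11} samples from a density proportional to $e^{-f(x)}$ on $\R^d$. It proposes moves by integrating Hamiltonian dynamics with the leapfrog method, and corrects the integration error with a Metropolis filter. Its cost is traditionally estimated in stationarity. Suppose that the target is Gaussian, with a precision matrix whose eigenvalues lie in $[\alpha,\beta]$, and let $\kappa=\beta/\alpha$. The filter then limits the step size to about $\beta^{-1/2}d^{-1/4}$, while crossing the widest direction takes time $\alpha^{-1/2}$. The ratio is $\sqrt\kappa\,d^{1/4}$.

Apers, Gribling and Szil\'agyi \cite{AGS24} turned this estimate into a theorem. They showed that HMC with random integration times reaches total variation error $\eps$ with $\tO(\sqrt\kappa\,d^{1/4}\log(1/\eps))$ gradient evaluations, or with $\tO(\sqrt\kappa\,d^{1/4}/\sqrt\eps)$ if the filter is omitted. They expected both bounds to be tight for the leapfrog integrator. Their algorithm switches the filter on only after an unadjusted phase has produced a \emph{warm start}, meaning a distribution that does not overweight any region of the target by much.

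We ask whether a warm start is in fact the best place from which to run the adjusted chain. The question is prompted by an identity in \cite{AGS24}: for a Gaussian target and step size $\delta$, a proposal from $x$ to $x'$ is accepted with probability
\[
\min\Big\{1,\ \exp\Big(\frac{\delta^2}{8}\big(\|\nabla f(x)\|^2-\|\nabla f(x')\|^2\big)\Big)\Big\}.
\]
Inward moves are thus accepted at \emph{every} step size. A chain that keeps contracting is not bound by the stationary estimate, and we show that it can be kept contracting until it has mixed. For an arbitrary point $x_0\in\R^d$, we call $\cN(x_0,\frac2\alpha I)$ a \emph{hot start}.

\begin{theorem*}[informal version of Theorem~\ref{thm:main}]
Run Metropolis-adjusted leapfrog HMC from a hot start, with random integration times and geometrically decreasing step sizes. For every $d$-dimensional Gaussian target with condition number at most $\kappa$, the total variation error is at most $\eps$ after\footnote{The notation $\tO(\cdot)$ suppresses powers of the logarithms of $d$, $\kappa$, $1/\eps$ and $2+f(x_0)-\min f$. We have not optimized these powers or any constants.}
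\[
\tO\big(\sqrt\kappa+d^{1/4}/\sqrt\eps\big)
\]
gradient evaluations.
\end{theorem*}

Each iteration is an ordinary HMC transition, with a fresh momentum, one step size along the whole trajectory, and a Metropolis test. The schedule is fixed in advance and uses no information on the covariance other than $\alpha$ and $\beta$. The mean need not be known.

At constant accuracy the theorem replaces a product by a sum, which is a quadratic speedup when $\kappa=\sqrt d$. Up to logarithms, it improves on \cite{AGS24} whenever $\eps\gg\max\{1/\kappa,\,1/(\kappa\sqrt d)\}=1/\kappa$ and $d\gg1$. For smaller $\eps$ their bound is the better one. Our bound also holds for the unadjusted chain (Proposition~\ref{prop:unadjusted}), where it is an improvement for all $\eps$.

We complement the theorem with lower bounds that hold for all schedules of step sizes and integration times. For $4\le\kappa\le d^2$ and a small constant error, the worst-case cost of the adjusted chain under its best schedule is as follows.
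\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Start & Gradient evaluations & Source\\
\hline
cold (at the mode) & $\Omega(\sqrt d)$ & Proposition~\ref{prop:cold}, cf.~\cite{LST21}\\
warm (at most twice the target density) & $\tTh(\sqrt\kappa\,d^{1/4})$ & \cite{AGS24}, Proposition~\ref{prop:warm}\\
hot & $\tTh(\sqrt\kappa+d^{1/4})$ & Theorems~\ref{thm:main} and~\ref{thm:hot-lower}, \cite{ZS26}\\
\hline
\end{tabular}
\end{center}
Our contribution is the last row. The first two rows are the expected scalings, and we prove their lower bounds so that the comparison is rigorous. One consequence is that it can pay to spoil a warm start by adding noise to it.

\subsection{Background and prior work}

The $d^{1/4}$ scaling of HMC comes from calculations of the stationary acceptance rate \cite{KP91,BPR+13}. Beyond Gaussians, Chen and Gatmiry \cite{CG23} proved a warm-start mixing bound with this dimension dependence, and Bou-Rabee \cite{Bou26} proved one with a $\sqrt\kappa$-dependence. Oberd\"orster \cite{Obe26} obtained both features for Metropolis-adjusted kinetic Langevin dynamics with persistent uniforms. These results assume a regular Hessian. For Gaussian targets none of them goes below $\sqrt\kappa\,d^{1/4}$, and we know of no earlier bound for Metropolis-adjusted leapfrog HMC that does.

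Work on initialization has mostly aimed at recovering the warm-start rate. Lee, Shen and Tian \cite{LST21} showed that a bad start can force a $\sqrt d$-dependence even for Gaussians. The standard remedy is a preliminary unadjusted phase \cite{AGS24,AC24,ZAC26}. Robnik and Seljak \cite{RS26} developed a practical version in which the unadjusted step size shrinks along with the estimated bias. Decreasing step sizes are also a classical way to remove the bias of the unadjusted Langevin algorithm \cite{LP02,DM17}. In our setting they have a second role, which is to keep the Metropolis filter from rejecting.

The closest precedent for this mechanism is the work of Christensen, Roberts and Rosenthal \cite{CRR05}. Their transient scaling limit for the Metropolis-adjusted Langevin algorithm on a standard Gaussian shows that acceptance is poor inside the typical set and good outside it. Overdispersed starts have long been recommended for convergence diagnostics \cite{GR92}. In physics, faster relaxation from a hotter state is called the Mpemba effect. Lu and Raz \cite{LR17} explain it for a fixed Markov process by a small overlap with the slowest eigenfunction. Here the start may be far off in the slowest direction, and the gain comes from the larger steps that it allows.

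Our result concerns the HMC algorithm, and does not improve the unrestricted query complexity of Gaussian sampling. A dedicated sampler based on polynomial approximation uses $O(\min\{d,\sqrt\kappa\log(d/\eps)\})$ queries \cite{CdL+24}, which is nearly optimal \cite{CdL+24,ZS26}. Methods that replace the leapfrog integrator can also go below $d^{1/4}$ for general strongly logconcave targets, see for instance \cite{CCLZ26}.

\subsection{Organization and proof overview}

Section~\ref{sec:prelim} recalls how the leapfrog integrator acts on the eigendirections, or \emph{modes}, of a Gaussian. Section~\ref{sec:unadjusted} introduces the schedule and treats the unadjusted chain. A mode of frequency $\omega$ has negligible bias when $\delta\omega\lesssim\sqrt\eps\,d^{-1/4}$, and $N$ leapfrog steps can refresh it when $N\delta\omega\gtrsim1$. If $N\approx\sqrt\kappa+d^{1/4}/\sqrt\eps$, then every mode has a range of stable step sizes that meet both conditions. A decreasing schedule passes through these ranges in turn, from slow modes to fast ones.

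Section~\ref{sec:adjusted} adds the filter. The stationary distribution of the unadjusted chain is wider for larger $\delta$. Each decrease of $\delta$ therefore leaves the chain slightly too hot, and we show that this makes large energy errors negative. Rejections can still occur when the energy error is of moderate size, and they destroy the Gaussian structure. We handle them by a union bound over all acceptance patterns, followed by a coupling that removes each mode from the Metropolis test once it has converged. Section~\ref{sec:lower} contains the lower bounds.

\section{Problem definition and preliminaries}\label{sec:prelim}

\subsection{Gaussian targets}

The target is $\pi=\cN(\mu,B^{-1})$, with potential $f(x)=\frac12(x-\mu)^\top B(x-\mu)$. We know $\alpha$ and $\beta$ such that $0\prec\alpha I\preceq B\preceq\beta I$, and a query at $x$ returns $f(x)$ and $\nabla f(x)$. For the analysis we pass to an eigenbasis, so that $B=\diag(\omega_1^2,\dots,\omega_d^2)$, and use the coordinates
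\[
y_i=\omega_i(x_i-\mu_i).
\]
In these coordinates $\pi=\cN(0,I)$. We write $\|\cdot\|$ for the Euclidean norm, and $C$ for universal constants that may change from line to line.

\begin{lemma}\label{lem:gauss}
Let $\nu=\bigotimes_i\cN(m_i,V_i)$ and $\nu'=\bigotimes_i\cN(0,a_i)$ with all $a_i\ge1$, and let $\rho^2=\sum_i\big(m_i^2+(V_i-a_i)^2\big)$. Then $\|\nu-\nu'\|_\TV\le2\rho$. If $\rho\le1/2$, then also $1+\chi^2(\nu\|\nu')\le2$.
\end{lemma}
\begin{proof}
We may assume that $\rho\le1/2$. With $u_i=V_i/a_i-1\in[-\frac12,\frac12]$, a Gaussian integral gives
\[
1+\chi^2(\nu\|\nu')=\prod_i(1-u_i^2)^{-1/2}\exp\Big(\frac{m_i^2}{a_i(1-u_i)}\Big)\le e^{2\rho^2}\le1+4\rho^2 .
\]
Now use $\|\nu-\nu'\|_\TV\le\frac12\sqrt{\chi^2(\nu\|\nu')}$.
\end{proof}

\subsection{Leapfrog integrator and HMC kernels}

A leapfrog step of size $\delta$ performs the updates $v\leftarrow v-\frac\delta2\nabla f(x)$, $x\leftarrow x+\delta v$ and $v\leftarrow v-\frac\delta2\nabla f(x)$, in this order. Consider one mode of frequency $\omega$ and put $h=\delta^2\omega^2/4$. The step acts on $(y,v)$ by the matrix
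\[
\begin{bmatrix}1-2h&2\sqrt h\\-2\sqrt h\,(1-h)&1-2h\end{bmatrix},
\]
which has determinant $1$ and preserves $(1-h)y^2+v^2$. After $n$ steps the position is
\begin{equation}\label{eq:cb}
y'=cy+bv,\qquad c=T_n(1-2h),\qquad b=2\sqrt h\,U_{n-1}(1-2h),\qquad c^2+(1-h)b^2=1,
\end{equation}
where $T_n$ and $U_{n-1}$ are the Chebyshev polynomials. Their standard bounds give
\begin{equation}\label{eq:cb-bounds}
b^2\le4n^2h\ \text{ and }\ 0\le1-c\le2n^2h\quad\text{if }h\le1,\qquad\qquad |b|\ge2\quad\text{if }h\ge1 .
\end{equation}
For $h<1$ we also write
\begin{equation}\label{eq:trig}
\varphi=2\arcsin\sqrt h,\qquad a=\frac1{1-h},\qquad s=\sin(n\varphi),\qquad\text{so that}\quad c=\cos(n\varphi),\quad b=\sqrt a\,s .
\end{equation}
If $v\sim\cN(0,1)$, then the move $y\mapsto y'$ preserves $\cN(0,a)$.

We attach an index $i$ to these quantities when they refer to mode $i$. By the conservation law above, the Hamiltonian $\cH=f(x)+\frac12\|v\|^2$ changes along a trajectory by
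\begin{equation}\label{eq:Delta}
\Delta=\frac12\sum_{i\in[d]}h_i\big({y_i'}^2-y_i^2\big).
\end{equation}
This is the identity from \cite{AGS24} quoted in the introduction. For $F\subseteq[d]$ we write $\Delta[F]$ for the same sum restricted to $i\in F$.

\begin{algorithm}[ht]
\caption{\textbf{Markov kernel $Q_{\delta,n}$} (adjusted leapfrog HMC)}\label{alg:kernel}
\Input{$x\in\R^d$, step size $\delta>0$, number of steps $n\ge1$}
Draw $v\sim\cN(0,I)$ and an exponential variable $\xi$ of mean $1$\;
Take $n$ leapfrog steps from $(x,v)$ to $(x',v')$, and set $\Delta=\cH(x',v')-\cH(x,v)$\;
Return $x'$ if $\Delta\le\xi$, and return $x$ otherwise\;
\end{algorithm}

Algorithm~\ref{alg:kernel} accepts with the usual probability $\min\{1,e^{-\Delta}\}$, so $Q_{\delta,n}$ preserves $\pi$ for all $\delta$ and $n$. The \emph{unadjusted} kernel always returns $x'$. Both kernels cost $n$ queries if the gradient at $x$ has been stored.

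As in \cite{AGS24}, we avoid resonances by choosing $n$ at random. We need the following variant of their estimate.

\begin{lemma}\label{lem:phase}
Suppose that $\delta\omega\le1/10$ and $N\delta\omega\ge4$. If $n$ is uniform on $[N]$, then $\P\big[|\sin(n\varphi)|<1/20\big]\le1/6$.
\end{lemma}
\begin{proof}
Let $r=\arcsin(1/20)<0.051$, so that $\delta\omega\le\varphi\le2r$. The event says that $n\varphi$ lies in an interval $(j\pi-r,j\pi+r)$ with $j$ an integer. Since $N\varphi\ge4$, at most $(N\varphi+r)/\pi+1\le2N\varphi/\pi$ of these intervals meet $(0,N\varphi]$. Each contains at most $2r/\varphi+1\le4r/\varphi$ multiples of $\varphi$. The probability is therefore at most $8r/\pi<1/6$.
\end{proof}

\section{Decreasing step sizes and unadjusted HMC}\label{sec:unadjusted}

\subsection{The schedule}

Fix $0<\eps\le1/2$, a point $x_0$ and a bound $R\ge f(x_0)$. For instance, one can take $R=\|\nabla f(x_0)\|^2/(2\alpha)$, which is at most $\kappa f(x_0)$. For a sufficiently large universal constant $C_0$ we set
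\begin{equation}\label{eq:params}
\begin{gathered}
M=\kappa d(R+2),\qquad L=\lceil C_0\log(M/\eps)\rceil,\qquad K=L^2,\qquad \eta=\frac{\eps}{100K^2},\\
W=L+\Big\lceil\frac{\log(800K^2)}{\log(1+1/L)}\Big\rceil,\qquad \Gamma=\Big(1+\frac1L\Big)^W,\qquad N=\Big\lceil40\,\Gamma\Big(\sqrt\kappa+\frac{d^{1/4}}{\sqrt\eta}\Big)\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{\textbf{HMC from a hot start}}\label{alg:hot}
\Input{$x_0\in\R^d$, and $L,K,N$ as in \eqref{eq:params}}
\Output{$x\in\R^d$}
Draw $x\sim\cN(x_0,\frac2\alpha I)$\;
\For{$k=1,\dots,K$}{
Set $\delta_k=\frac1{10\sqrt\beta}(1+1/L)^{-k/2}$ and draw $n_k$ uniformly from $[N]$\;
Update $x$ with the kernel $Q_{\delta_k,n_k}$\;
}
\end{algorithm}

Since $\Gamma=O(L^4)$, every run of Algorithm~\ref{alg:hot} makes at most
\begin{equation}\label{eq:cost}
KN+1=O\big(L^6\sqrt\kappa+L^8d^{1/4}/\sqrt\eps\big)
\end{equation}
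queries. Put $\zeta=e^{-L/6400}$. We have $M/\eps\le e^{L/C_0}$ and $L\ge C_0$, so for large $C_0$
\begin{equation}\label{eq:small}
10KM\zeta\le\eta,\qquad 2d\,e^{-L/32}\le\eta,\qquad 3K\,2^Ke^{-2K}\le\eta .
\end{equation}

Let $v_k$ and $\xi_k$ be the variables drawn by the kernel in iteration $k$. We write $h_{k,i}$, $a_{k,i}$, $b_{k,i}$, $c_{k,i}$ and $s_{k,i}$ for the quantities in \eqref{eq:cb} and \eqref{eq:trig} at iteration $k$ and mode $i$, and $h_k=(h_{k,i})_{i\in[d]}$. We define $\delta_0$, $h_{0,i}$ and $a_{0,i}$ by the same formulas. Thus
\[
\frac1{400\kappa}\le h_{0,i}\le\frac1{400},\qquad h_{k-1,i}=\Big(1+\frac1L\Big)h_{k,i}.
\]
Let $t_i$ be the least $k\ge0$ for which $h_{k,i}\le\eta/\sqrt d$. From this iteration on, the bias of mode $i$ is negligible. We reserve the next two blocks of $W$ iterations for this mode:
\[
I_i=\{t_i+1,\dots,t_i+W\},\qquad J_i=\{t_i+W+1,\dots,t_i+2W\}.
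\]
Both blocks fit into the run, and their trajectories are still long enough to move the mode.

\begin{lemma}\label{lem:blocks}
For every $i$ we have $t_i+2W\le K$. Moreover, $\P[|s_{k,i}|<1/20]\le1/6$ for all $1\le k\le t_i+2W$.
\end{lemma}
\begin{proof}
Since $(1+1/L)^L\ge2$, we have $t_i\le L\lceil\log_2(\sqrt d/\eta)\rceil$. Also $W=O(L\log L)$. For large $C_0$ these are at most $K/2$ and $K/4$, respectively. If $k\le t_i+2W$, then
\[
h_{k,i}\ge\Gamma^{-2}h_{t_i,i}\ge\Gamma^{-2}\min\Big\{\frac1{400\kappa},\frac{\eta}{2\sqrt d}\Big\},
\]
where the two terms cover the cases $t_i=0$ and $t_i>0$. Hence $N\delta_k\omega_i=2N\sqrt{h_{k,i}}\ge4$, and Lemma~\ref{lem:phase} applies.
\end{proof}

\subsection{Chains with a prescribed acceptance pattern}

To prepare for the filter, we study a family of unadjusted chains driven by the same randomness. Let $y_0$ be the hot start in the coordinates $y$. For $S\subseteq[K]$, let $y^S$ be the chain that accepts exactly the iterations in $S$:
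\[
y^S_0=y_0,\qquad y^S_{k,i}=\begin{cases}c_{k,i}\,y^S_{k-1,i}+b_{k,i}\,v_{k,i}&\text{if }k\in S,\\ y^S_{k-1,i}&\text{if }k\notin S.\end{cases}
\]
Condition on $\mathbf n=(n_1,\dots,n_K)$. For fixed $S$, the vector $y^S_k$ has independent Gaussian coordinates, with means $m^S_{k,i}$ and variances $V^S_{k,i}$. Initially $\|m_0\|^2=2f(x_0)\le2R$ and $V_{0,i}=2\omega_i^2/\alpha\in[2,2\kappa]$. For $k\in S$ we have
\begin{equation}\label{eq:recursion}
m^S_{k,i}=c_{k,i}\,m^S_{k-1,i},\qquad V^S_{k,i}=c_{k,i}^2V^S_{k-1,i}+s_{k,i}^2\,a_{k,i}.
\end{equation}

\begin{definition}
Given $\mathbf n$, a set $S\subseteq[K]$ is \emph{good} if, for every $i\in[d]$, each of $S\cap I_i$ and $S\cap J_i$ contains at least $L/8$ iterations $k$ with $|s_{k,i}|\ge1/20$.
\end{definition}

Supersets of good sets are good. Since $(1-1/400)^{L/16}\le\zeta$, a good set satisfies
\begin{equation}\label{eq:contract}
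\prod_{k\in S\cap I_i}|c_{k,i}|\le\zeta\qquad\text{and}\qquad\prod_{k\in S\cap J_i}|c_{k,i}|\le\zeta\qquad\text{for all }i\in[d].
\end{equation}

\begin{lemma}\label{lem:linear}
Fix $\mathbf n$ and $S\subseteq[K]$.
\begin{enumerate}
\item We have $V^S_{k,i}\ge a_{k,i}$ for all $k\ge0$ and $i\in[d]$.
\item If $S$ is good and $k\ge t_i+W$, then $|m^S_{k,i}|\le\zeta|m_{0,i}|$ and $1\le V^S_{k,i}\le1+2\eta/\sqrt d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by induction, because $V_{0,i}\ge2\ge a_{0,i}$, the numbers $a_{k,i}$ decrease with $k$, and the variance update in \eqref{eq:recursion} is a convex combination.

In part 2, the bound on the mean follows from \eqref{eq:contract}. The variance $V^S_{k,i}$ is a convex combination of $V^S_{t_i,i}\le2\kappa$, with weight at most $\zeta^2$, and of numbers $a_{j,i}\le1+\frac32\eta/\sqrt d$ with $j>t_i$. Finally, $2\kappa\zeta^2\le\eta/(2\sqrt d)$ by \eqref{eq:small}.
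\end{proof}

Part 1 says that the chain stays hot, whichever proposals it accepts. Part 2 already settles the unadjusted case.

\begin{proposition}[Unadjusted HMC]\label{prop:unadjusted}
If Algorithm~\ref{alg:hot} is run with the unadjusted kernel, then its output is $\eps$-close to $\pi$ in total variation distance.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, $L$ independent trials with success probability at least $1/4$ yield fewer than $L/8$ successes with probability at most $e^{-L/32}$. By Lemma~\ref{lem:blocks} and \eqref{eq:small}, the set $S=[K]$ is therefore good with probability at least $1-\eta$. For such $\mathbf n$, Lemma~\ref{lem:linear} lets us apply Lemma~\ref{lem:gauss} with $\nu'=\pi$ and $\rho^2\le2R\zeta^2+4\eta^2\le5\eta^2$. The total error is at most $\eta+2\sqrt5\,\eta\le\eps$.
\end{proof}

\section{Metropolis-adjusted HMC from a hot start}\label{sec:adjusted}

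Let $y_k$ be the state of Algorithm~\ref{alg:hot} after iteration $k$, let $\Delta_k$ be the energy error of its $k$-th proposal, and let $\cA\subseteq[K]$ be the random set of accepted iterations. Similarly, let $\Delta^S_k$ be the energy error of the proposal made from $y^S_{k-1}$ with momentum $v_k$, whether or not $k\in S$. Then
\[
y_k=y_k^{\cA}\qquad\text{and}\qquad\Delta_k=\Delta_k^{\cA}.
\]
The adjusted chain is not Gaussian, but it inherits every property that holds for all $2^K$ Gaussian chains $y^S$ simultaneously. We therefore look for estimates that fail with probability about $e^{-2K}$.

\subsection{Energy error of a hot Gaussian}

The second part of the next lemma is the reason for the speedup. If the variances exceed those preserved by the proposal, then the bound on the rejection probability \emph{improves} as the fluctuations of the energy error grow.

\begin{lemma}\label{lem:energy}
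Fix $\delta\le1/(10\sqrt\beta)$ and $n\ge1$. Let $y$ have independent Gaussian coordinates, with variances $V_i$ and arbitrary means, and let $v\sim\cN(0,I)$ be independent of $y$.
\begin{enumerate}
\item Let $F\subseteq[d]$ and $H>0$. If $V_i\ge a_i$ for all $i\in F$ and $\sum_{i\in F}h_i^2\le H^2$, then for all $\tau\ge0$
\[
\P\big[\Delta[F]>\tau\big]\le2\exp\Big(-\frac{\tau}{2H}\Big).
\]
\item Let $0<\theta\le1$. If $V_i\ge1/(1-(1+\theta)h_i)$ for all $i\in[d]$, then
\[
\P[\Delta>0]\le\exp\Big(-\frac{\theta^2}{10}\sum_{i\in[d]}h_i^2s_i^2\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one mode, with $y\sim\cN(m,V)$, and let $0\le t<1/(2a)$. Integrating over $v$ gives
\[
\E_v\,e^{t({y'}^2-y^2)}=\frac{e^{-qy^2}}{\sqrt{1-2tas^2}},\qquad\text{where}\quad q=\frac{ts^2(1-2ta)}{1-2tas^2}\ge0 .
\]
For any $0\le V_*\le V$ we have $\E\,e^{-qy^2}=(1+2qV)^{-1/2}e^{-qm^2/(1+2qV)}\le(1+2qV_*)^{-1/2}$. Hence
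\begin{equation}\label{eq:mgf}
\E\,e^{t({y'}^2-y^2)}\le\big(1+2ts^2(V_*-a-2taV_*)\big)^{-1/2}.
\end{equation}

For part 1, take $V_*=a_i$ and $t=h_i/(4H)\le1/4$ in mode $i$. Using independence and $a_i\le400/399$, we obtain
\[
\E\,e^{\Delta[F]/(2H)}\le\prod_{i\in F}\Big(1-\frac{a_i^2h_i^2}{4H^2}\Big)^{-1/2}\le\Big(1-\sum_{i\in F}\frac{a_i^2h_i^2}{4H^2}\Big)^{-1/2}\le2 .
\]
For part 2, take $V_*=1/(1-(1+\theta)h_i)$ and $t=\theta h_i/4$. Then $V_*-a_i=\theta h_ia_iV_*$ and $a_iV_*\ge1$, so
\[
\E\,e^{\theta\Delta/2}\le\prod_{i\in[d]}\Big(1+\frac{\theta^2h_i^2s_i^2}{4}\Big)^{-1/2}\le\exp\Big(-\frac{\theta^2}{10}\sum_{i\in[d]}h_i^2s_i^2\Big).
\]
Here we used that $\log(1+u)\ge4u/5$ for $0\le u\le1/4$. Both claims follow from Markov's inequality.
\end{proof}

\subsection{Enough proposals are accepted}

Lemma~\ref{lem:energy} covers the early iterations, where $\|h_k\|$ is large, and the late ones, where it is small. It says nothing useful about the iterations in between. We chose $W$ large enough that these can be ignored.

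\begin{lemma}\label{lem:accepted}
The set $\cA$ is good with probability at least $1-2\eta$.
\end{lemma}
\begin{proof}
Let $\sigma_k^2=\sum_ih_{k,i}^2s_{k,i}^2$. Call iteration $k$ \emph{safe} if
\[
\text{(a)}\ \ \sigma_k\ge5K,\qquad\text{or}\qquad\text{(b)}\ \ \|h_k\|\le\frac1{4K}\ \text{ and }\ \xi_k\ge1 .
\]
This depends only on $(n_k,\xi_k)$. We show that all safe iterations are accepted, and that they form a good set, each with probability at least $1-\eta$.

Fix $\mathbf n$, $S$ and $k$. By Lemma~\ref{lem:linear},
\[
V^S_{k-1,i}\ge a_{k-1,i}=\frac1{1-(1+1/L)h_{k,i}},
\]
so both parts of Lemma~\ref{lem:energy} apply, with $\theta^2=1/L^2=1/K$. If $\sigma_k\ge5K$, then $\P[\Delta^S_k>0]\le e^{-2K}$. If $\|h_k\|\le1/(4K)$, then $\P[\Delta^S_k>1]\le2e^{-2K}$. By \eqref{eq:small} and a union bound over $S$ and $k$, with probability at least $1-\eta$ none of these events occurs. In that case every safe iteration has $\Delta_k=\Delta^{\cA}_k\le\xi_k$, and is accepted.

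Next, fix a mode $i$ and one of its two blocks. At most $W-L$ values of $k$ satisfy $1/(4K)<\|h_k\|<200K$, so the block contains at least $L$ other iterations. We claim that for each of them
\begin{equation}\label{eq:trial}
\P\big[k\text{ is safe and }|s_{k,i}|\ge1/20\big]\ge1/4 .
\end{equation}
If $\|h_k\|\le1/(4K)$, then by Lemma~\ref{lem:blocks} this probability is at least $\frac56e^{-1}>\frac14$.

Now suppose that $\|h_k\|\ge200K$, and give mode $j$ the weight $h_{k,j}^2$. The modes with $k>t_j+2W$ have total weight at most $\eta^2$, so the others have total weight at least $\|h_k\|^2/2$. Lemma~\ref{lem:blocks} applies to each of the latter modes. By Markov's inequality, with probability at least $2/3$, half or more of their weight lies on modes with $|s_{k,j}|\ge1/20$. Then $\sigma_k^2\ge\|h_k\|^2/1600\ge25K^2$. The probability in \eqref{eq:trial} is thus at least $\frac23-\frac16$, which proves the claim.

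The events in \eqref{eq:trial} are independent for different $k$. By Hoeffding's inequality and a union bound over the $2d$ blocks, the safe iterations form a good set with probability at least $1-2de^{-L/32}\ge1-\eta$.
\end{proof}

\subsection{Removing converged modes from the filter}

It is not yet clear that the output is close to $\pi$, since conditioning on acceptance biases the momenta. We show that, after its first block, a mode has almost no influence on the filter. Define the deterministic sets
\[
F_k=\{i\in[d]:k>t_i+W\}.
\]

\begin{lemma}\label{lem:settled}
With probability at least $1-3\eta$, the set $\cA$ is good and $|\Delta_k[F_k]|\le8K\eta$ for all $k\in[K]$.
\end{lemma}
\begin{proof}
Fix $\mathbf n$, a good set $S$ and an iteration $k$. Let $\nu$ be the law of $(y^S_{k-1,i})_{i\in F_k}$, and let $\nu'=\bigotimes_{i\in F_k}\cN(0,a_{k,i})$. For $i\in F_k$, Lemma~\ref{lem:linear} shows that both $V^S_{k-1,i}$ and $a_{k,i}$ lie in $[1,1+2\eta/\sqrt d]$. Lemma~\ref{lem:gauss} then applies with $\rho^2\le2R\zeta^2+4\eta^2\le5\eta^2$, and gives $1+\chi^2(\nu\|\nu')\le2$.

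Suppose first that the proposal is made from $\nu'$. Each pair $(y_i,y_i')$ is then a centered Gaussian with equal variances, so $\Delta[F_k]$ has a symmetric distribution. Part 1 of Lemma~\ref{lem:energy}, with $H=\eta$, yields $\P[|\Delta[F_k]|>8K\eta]\le4e^{-4K}$. We transfer this to $\nu$ by the Cauchy--Schwarz inequality:
\[
\P\big[|\Delta^S_k[F_k]|>8K\eta\big]\le\sqrt{2\cdot4e^{-4K}}\le3e^{-2K}.
\]
By \eqref{eq:small}, the union of these events over all good $S$ and all $k$ has probability at most $\eta$. Combine this with Lemma~\ref{lem:accepted}.
\end{proof}

We now define an auxiliary chain $\tilde y$, which is used only in the analysis. It has the same start and uses the same variables $n_k,v_k,\xi_k$ as Algorithm~\ref{alg:hot}. However, it leaves the modes in $F_k$ out of the test: it accepts its $k$-th proposal if $\tilde\Delta_k[[d]\setminus F_k]\le\xi_k$, where $\tilde\Delta_k$ refers to its own proposal. Let $\tilde\cA$ be its set of accepted iterations.

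\begin{lemma}\label{lem:coupling}
With probability at least $1-\eps/5$, we have $\tilde\cA=\cA$ and this set is good.
\end{lemma}
\begin{proof}
Suppose that the decisions of the two chains first differ in iteration $k$. Their $k$-th proposals then agree, and $\xi_k$ lies between $\Delta_k$ and $\Delta_k-\Delta_k[F_k]$. On the event of Lemma~\ref{lem:settled}, this implies $|\xi_k-\Delta_k|\le8K\eta$. The variable $\xi_k$ is independent of $\Delta_k$ and has density at most $1$, so this inequality holds with probability at most $16K\eta$. The total failure probability is at most $3\eta+16K^2\eta\le\eps/5$.
\end{proof}

\subsection{Mixing time from a hot start}

In the auxiliary chain, the second block $J_i$ refreshes mode $i$ with momenta that the filter never sees. This restores the Gaussian structure and leads to our main theorem.

\begin{theorem}[Metropolis-adjusted HMC from a hot start]\label{thm:main}
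Let $\pi=\cN(\mu,B^{-1})$ with $\alpha I\preceq B\preceq\beta I$, let $0<\eps\le1/2$, and let $x_0\in\R^d$ satisfy $f(x_0)\le R$. The output of Algorithm~\ref{alg:hot} is $\eps$-close to $\pi$ in total variation distance. The algorithm makes $L^2$ Metropolis-adjusted iterations and
\[
O\Big(L^6\sqrt\kappa+L^8\,\frac{d^{1/4}}{\sqrt\eps}\Big)
\]
gradient evaluations, where $L=O(\log(\kappa d(R+2)/\eps))$.
\end{theorem}
\begin{proof}
The cost is given by \eqref{eq:cost}. Let $\cF$ be the $\sigma$-algebra generated by $y_0$, by all $n_k$ and $\xi_k$, and by those momenta $v_{k,i}$ for which $k\le t_i+W$. The $k$-th decision of the auxiliary chain involves only modes with $k\le t_i+W$. By induction on $k$, all of its decisions are $\cF$-measurable. So is the vector $u$ with entries $u_i=\tilde y_{t_i+W,\,i}$.

The remaining momenta are independent of $\cF$. Conditionally on $\cF$, the vector $\tilde y_K$ therefore has independent Gaussian coordinates. Coordinate $i$ has mean $p_iu_i$, where
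\[
p_i=\prod_{k\in\tilde\cA,\ k>t_i+W}c_{k,i}.
\]
By the recursion \eqref{eq:recursion}, its variance is a convex combination of $0$, with weight $p_i^2$, and of numbers $a_{k,i}\in[1,1+2\eta/\sqrt d]$.

If $\tilde\cA$ is good, then $|p_i|\le\zeta$ by \eqref{eq:contract}, and all these variances are within $2\eta/\sqrt d$ of $1$. By Lemma~\ref{lem:gauss}, the conditional law of $\tilde y_K$ is then within $2\zeta\|u\|+4\eta$ of $\pi$. Moreover, $|c_{k,i}|\le1$ and $|b_{k,i}|\le2$ imply that $|u_i|\le|y_{0,i}|+2\sum_k|v_{k,i}|$. Hence
\[
\E\|u\|\le\sqrt{2R+2\kappa d}+2K\sqrt d\le3KM .
\]
Averaging over $\cF$ and using Lemma~\ref{lem:coupling} and \eqref{eq:small}, we find that the law of $\tilde y_K$ is within $\eps/5+5\eta$ of $\pi$. Lemma~\ref{lem:coupling} also gives $\P[y_K\ne\tilde y_K]\le\eps/5$. The law of $y_K$ is thus within $2\eps/5+5\eta\le\eps$ of $\pi$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

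A \emph{schedule} is a finite sequence of pairs $(\delta_k,n_k)$ with $\delta_k>0$ and $n_k\ge1$. It may be random, provided that it is independent of the start and of the variables $v_k$ and $\xi_k$. The corresponding chain applies the kernels $Q_{\delta_k,n_k}$ in order, and its \emph{cost} is $\E\sum_kn_k$. Step sizes beyond the stability limit of the integrator are allowed.

\subsection{Hot starts}

We first show that the term $d^{1/4}$ in Theorem~\ref{thm:main} is necessary. The stationary acceptance rate cannot prove this, as we have just seen that a hot chain evades it. Instead we bound how fast the chain can approach the typical set from outside.

Take $B=\alpha I$, so that all modes share the same $h$, $b$ and $c$, and let
\[
z=\frac{\|y\|^2-d}{\sqrt d}.
\]
Fix a smooth nonincreasing function $\psi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$.

\begin{lemma}\label{lem:progress}
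For every state $y$ and all $\delta$ and $n$, one step of $Q_{\delta,n}$ increases $\psi(z)$ by at most $Cn/d^{1/4}$ in expectation.
\end{lemma}
\begin{proof}
Put $r=n/d^{1/4}$ and $w=h\sqrt d$. We may assume that $r\le1/48$, and hence $d\ge r^{-4}\ge36$. Let $z'$ be the value of $z$ at the proposal, and let $X=z'-z$. By \eqref{eq:Delta} the acceptance probability is $A(X)=\min\{1,e^{-wX/2}\}$. We have to bound
\[
D=\E\big[(\psi(z+X)-\psi(z))A(X)\big].
\]
If $z\le4$, then $D\le0$. If $z>6$, then $D\le\P[z'<5]$. This probability is at most its value for $z=6$, since $\|cy+bv\|^2$ is stochastically increasing in $\|y\|$. It therefore suffices to show that, for $4<z\le6$, both $D$ and $\P[X<-1]$ are $O(r)$.

By \eqref{eq:cb} we can write $X=m+G+Y$, where
\[
m=b^2\big(w-(1-h)z\big),\qquad G=\frac{2cb\,\langle y,v\rangle}{\sqrt d},\qquad Y=\frac{b^2(\|v\|^2-d)}{\sqrt d}.
\]
Here $G$ is a centered Gaussian with variance $\gamma^2=4c^2b^2(1+z/\sqrt d)\le8c^2b^2$. The variable $Y$ is centered, has variance $2b^4$, and is uncorrelated with $G$.

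\emph{Case 1: $b^2\ge r$.} We show that the proposal is likely to move outward. If $h\le1$, then \eqref{eq:cb-bounds} gives $b^2\le4r^2w$. If $h>1$, then $w>\sqrt d\ge r^{-2}$. Either way $w\ge1/(4r)\ge12$, so $m\ge b^2w/2$. As $c^2\le1+hb^2$, we have $\Var X\le8b^2+(8h+2)b^4$. Chebyshev's inequality and $h\le w$ give
\[
\P[X<0]\le\frac{32}{b^2w^2}+\frac{32h+8}{w^2}=O(r).
\]
This bounds both $D$ and $\P[X<-1]$.

\emph{Case 2: $b^2<r$.} By \eqref{eq:cb-bounds} we have $h<1$, so $c^2\le1$ and $\Var X\le10b^2$. Since $m\ge-6b^2$, the negative part of $X$ satisfies $\E X_-^2=O(b^2)$. In particular $\P[X<-1]=O(r)$. For the positive part we use $|m|\le b^2(w+6)$, together with $x^2e^{-wx/2}\le3/w^2$ for $x\ge0$. These give
\[
\E[X_+^2A(X)]\le\min\big\{b^4(w+6)^2+10b^2,\ 3/w^2\big\}=O(b^2).
\]

It remains to bound the drift $\E[XA(X)]$ from below. Put
\[
m_*=\frac{w\gamma^2}4\le b^2(w+hz)=m+b^2z,\qquad m'=\max\{m,m_*\}.
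\]
If $\gamma>0$, the density $p$ of $m'+G$ satisfies $p(-x)=e^{-2m'x/\gamma^2}p(x)\le A(x)p(x)$ for $x\ge0$. Pairing $x$ with $-x$ shows that $\E[(m'+G)A(m'+G)]\ge0$. This also holds if $\gamma=0$, because $m'\ge0$. The function $x\mapsto xA(x)$ is $1$-Lipschitz, so
\[
\E[XA(X)]\ge-(m'-m)-\E|Y|\ge-8b^2 .
\]
Since $\psi'\le0$, Taylor's theorem now gives $D\le\psi'(z)\,\E[XA(X)]+C\,\E[X^2A(X)]\le Cb^2\le Cr$.
\end{proof}

\begin{theorem}[Lower bound for hot starts]\label{thm:hot-lower}
Let $d$ be sufficiently large and $B=\alpha I$. Start from $\cN(x_0,\sigma^2I)$, with any $x_0\in\R^d$ and any $\sigma^2\ge2/\alpha$. Every schedule that reaches total variation error $1/10$ has cost $\Omega(d^{1/4})$.
\end{theorem}
\begin{proof}
Initially $\|y\|^2$ stochastically dominates twice a $\chi^2$ variable with $d$ degrees of freedom, so $\E\psi(z)\le1/10$ for large $d$. Under $\pi$ the variable $z$ has mean $0$ and variance $2$, so $\E_\pi\psi(z)\ge7/8$. The schedule must therefore raise $\E\psi(z)$ by at least $\frac78-\frac2{10}$. Now sum Lemma~\ref{lem:progress} over the iterations.
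\end{proof}

The term $\sqrt\kappa$ is necessary for any algorithm. Zhou and Suzuki \cite[Thm.~3.1]{ZS26}, strengthening \cite{CdL+24}, show that for $\kappa\ge4$ and $\eps\le1/16$, any sampler that is $\eps$-accurate for all centered Gaussians with $I\preceq B\preceq\kappa I$ needs a worst-case budget of at least
\[
\frac1{256}\min\Big\{d,\ \sqrt\kappa\log\Big(1+\frac{d}{\sqrt\kappa\,\eps}\Big)\Big\}
\]
queries. For $4\le\kappa\le d^2$ and constant $\eps\le1/16$, the budget in Theorem~\ref{thm:main} is thus optimal among all schedules, up to logarithmic factors.

\subsection{Comparison with warm and cold starts}

Decreasing step sizes alone do not explain the speedup. A warm chain remains warm, and so the classical calculation of the stationary acceptance rate \cite{KP91,BPR+13} constrains each of its iterations. We make this precise.

\begin{proposition}[Warm starts]\label{prop:warm}
Let $\kappa\ge4$ and $d\ge2$. Suppose that a schedule reaches total variation error $1/10$ for every $B$ with $\alpha I\preceq B\preceq\beta I$ and every initial distribution $\nu_0\le2\pi$. Then its cost is $\Omega(\sqrt\kappa\,d^{1/4})$.
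\end{proposition}
\begin{proof}
Let $B=\diag(\alpha,\omega^2,\dots,\omega^2)$ with $\omega$ uniform on $[\sqrt\beta/2,\sqrt\beta]$, and let $\nu_0$ be $\pi$ conditioned on $y_1>0$. Put $g(y)=2\Phi(y_1)-1$, where $\Phi$ is the standard normal distribution function. The schedule must reduce $\E g$ from $1/2$ to at most $1/5$. Given the schedule, the law of the chain stays below $2\pi$, so an iteration changes $\E g$ by at most $2\|Q_{\delta,n}g-g\|_{L^1(\pi)}$. It suffices to prove that, for all $\delta$ and $n$,
\begin{equation}\label{eq:warm-goal}
\E_\omega\|Q_{\delta,n}g-g\|_{L^1(\pi)}\le\frac{Cn}{\sqrt\kappa\,d^{1/4}} .
\end{equation}

Let $y\sim\pi$, and split $\Delta=\Delta'+\Delta''$ into the contributions of the first mode and of the other modes. For a single mode with independent standard normal $y$ and $v$, a two-dimensional Gaussian integral and \eqref{eq:cb} give $\E\,e^{-h({y'}^2-y^2)/4}=(1+h^2b^2/4)^{-1/2}$, for every $h>0$. Write $\ell=\delta\sqrt\beta$, and let $h$ and $b$ refer to the frequency $\omega$. Since $h\ge\ell^2/16$,
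\begin{equation}\label{eq:warm-p}
p:=\E\,e^{-\Delta''/2}=\Big(1+\frac{h^2b^2}4\Big)^{-(d-1)/2}\le\Big(\frac{(d-1)h^2b^2}{4}\Big)^{-1/4}\le\frac{C}{d^{1/4}\,\ell\,|b|^{1/2}} .
\end{equation}

Let $t=n\delta\sqrt\alpha=n\ell/\sqrt\kappa$. We claim that
\begin{equation}\label{eq:warm-step}
\|Q_{\delta,n}g-g\|_{L^1(\pi)}\le Cp\min\{1,t^2\}.
\end{equation}
If $t>1/2$, this holds because the acceptance probability $A$ satisfies $\E A\le\E\,e^{-\Delta/2}\le p$. If $t\le1/2$, put $A''=\min\{1,e^{-\Delta''}\}$. This variable is independent of $(y_1,v_1)$, has mean at most $p$, and satisfies $|A-A''|\le A''(e^{|\Delta'|}-1)$. The left side of \eqref{eq:warm-step} is therefore at most
\[
p\,\Big(\E_{y_1}\big|\E_{v_1}[g(y')-g(y)]\big|+2\,\E\big[e^{|\Delta'|}-1\big]\Big).
\]
For the first mode, \eqref{eq:cb-bounds} gives $|b_1|\le t$ and $0\le1-c_1\le t^2/2$, and we have $h_1\le t^2/4$. The first term in parentheses is then $O(t^2)$ by Taylor's theorem. So is the second, because $|\Delta'|\le t^2(y_1^2+v_1^2)/2$. This proves \eqref{eq:warm-step}.

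Finally we average over $\delta\omega$, which is uniform on $[\ell/2,\ell]$. If $\delta\omega\ge2$, then $|b|\ge2$. Otherwise $|b|\ge|\sin(n\varphi)|$, where $\varphi=2\arcsin(\delta\omega/2)$ is at most $2\ell$ and has derivative at least $1$ with respect to $\delta\omega$. Hence
\[
\E_\omega|b|^{-1/2}\le1+\frac2{n\ell}\int_0^{2n\ell}|\sin u|^{-1/2}\,\mathrm du\le C\max\{1,(n\ell)^{-1/2}\}.
\]
Since $\min\{1,t^2\}\le(n\ell/\sqrt\kappa)\min\{1,n\ell\}$, combining this with \eqref{eq:warm-p} and \eqref{eq:warm-step} yields \eqref{eq:warm-goal}.
\end{proof}

A point $x_0$ drawn from any $\nu_0\le2\pi$ satisfies $f(x_0)\le20d$ with probability at least $19/20$. By Theorem~\ref{thm:main} with $R=20d$ and $\eps=1/20$, adding $\cN(0,\frac2\alpha I)$ noise to such a start lowers the worst-case cost of reaching error $1/10$ from $\Omega(\sqrt\kappa\,d^{1/4})$ to $\tO(\sqrt\kappa+d^{1/4})$.

Nor is it enough to start far from the target. The $\sqrt d$ obstruction for underdispersed starts \cite{LST21} persists under every schedule. The next statement covers the mode and, when $\kappa\ge4$, the common initialization $\cN(\mu,\beta^{-1}I)$.

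\begin{proposition}[Cold starts]\label{prop:cold}
Let $d\ge80$ and $B=\alpha I$, and suppose that initially $\E\|y\|^2\le d/4$. Every schedule that reaches total variation error $1/10$ has cost $\Omega(\sqrt d)$.
\end{proposition}
\begin{proof}
Let $X=\|y'\|^2-\|y\|^2$. An iteration increases $\|y\|^2$ by $\E[X\min\{1,e^{-hX/2}\}]$ in expectation. This is always at most $1/h$. If $h\le1$, it is also at most $\E X\le b^2d\le4n^2hd$. In all cases it is thus at most $2n\sqrt d$. On the other hand, by Chebyshev's inequality under $\pi$, the output must satisfy $\|y\|^2\ge d/2$ with probability at least $\frac9{10}-\frac8d\ge\frac45$. So $\E\|y\|^2$ must grow by at least $(\frac25-\frac14)d$.
\end{proof}

\section{Conclusions and open questions}

For Gaussian targets, the stationary cost $\sqrt\kappa\,d^{1/4}$ of Metropolis-adjusted leapfrog HMC is not the cost of drawing a sample. A chain that approaches the target from outside, with a step size that shrinks as it goes, needs $\tO(\sqrt\kappa+d^{1/4})$ gradient evaluations at constant accuracy. A warm start can be quadratically slower.

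We leave two questions open. The first concerns high accuracy. Theorem~\ref{thm:main} and \cite{AGS24} together give the bound $\tO(\sqrt\kappa+d^{1/4}\min\{\eps^{-1/2},\sqrt\kappa\})$, and our lower bounds match it only for constant $\eps$. While the filter accepts nearly everything, it does not correct the bias of the slow modes. This suggests that the factor $\eps^{-1/2}$ may be necessary for $\eps\ge1/\kappa$.

The second concerns other targets. Our proof uses the identity \eqref{eq:Delta}, as well as the fact that integration errors in fast modes do not leak into slow ones. It would be interesting to find a class of non-Gaussian logconcave distributions for which a hot start still beats a warm one.

\end{document}
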